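# Finding the Closest Non-Contractive Ultrametric under Additive Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ultrametric records how long ago each pair of species diverged. We study the problem of increasing measured distances, by the least total amount, until they form an ultrametric. Di Summa, Pritchard and Sanità approximated this problem within $O(R)$, where $R=1+(\rho-1)^{-1}$ and $\rho$ is the smallest ratio between two distinct input distances.

We lower the ratio to $O(\log\log R)$. The same deterministic algorithm has ratio $O(\log k)$ on inputs with $k+1$ distinct distances, and $O(\log\log n)$ on $n$ species. For each of these three bounds, we prove a lower bound of the same order on the integrality gap of the standard linear program. Assuming the Small Set Expansion Hypothesis, we also show that the problem is NP-hard to approximate within $\Omega(\log k/\log\log k)$ for every sufficiently large fixed $k$.

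Keywords: ultrametric, approximation algorithm, integrality gap, phylogenetic reconstruction

## 1. Introduction

An *ultrametric* on a finite set $V$ is a symmetric non-negative function $u$ with $u_{ii}=0$ and $u_{ij}\le\max\{u_{il},u_{lj}\}$ for all $i,j,l\in V$. We allow distinct points to be at distance zero. Ultrametrics are the distance functions of rooted trees whose leaves all have the same depth, which makes them the basic model of evolutionary time.

Distances estimated from genetic data rarely have this form. Their errors also have a preferred direction: repeated mutations at one site hide each other, so the estimates tend to be too small. This leads to the problem of finding a nearby ultrametric that does not shorten any measured distance.

### 1.1. Problem description

The input is a symmetric, non-negative, rational function $d$ with zero diagonal on a set $V$ of $n$ points. It need not be a metric. Write $\|a\|=\sum_{i<j}|a_{ij}|$. In the notation of Di Summa, Pritchard and Sanità [1], the problem Closest-Ultrametric$^+_{\geqslant}$ asks for an ultrametric $u\ge d$ that minimizes $\|u-d\|$. We denote the minimum by OPT.

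Let $\delta_0<\dots<\delta_k$ be the off-diagonal values of $d$. We assume $k\ge1$, since otherwise $d$ is already an ultrametric. Put
$$w_t=\delta_t-\delta_{t-1},\qquad \rho=\min_t\frac{\delta_t}{\delta_{t-1}},\qquad R=1+(\rho-1)^{-1}=\max_t\frac{\delta_t}{w_t},$$
where division by zero gives $\infty$. Logarithms have base 2. A bound such as $O(\log\log R)$ is read as $O(1)$ when its argument is small.

### 1.2. Our results and techniques

Our main result, Theorem 7, is a deterministic algorithm with approximation ratio $O(1+\log\kappa)$, where
$$\kappa=\min\{1+\log R,\ k,\ \log n\}.$$
This improves the non-contractive additive guarantee of [1] doubly exponentially. For example, when the distances are integers in $[0,M]$ we have $R\le M$, so the ratio drops from $O(M)$ to $O(\log\log M)$, regardless of $n$. Theorem 12 gives integrality gaps of the same order for the linear program used in [1].

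| Parameter | Earlier ratio | New ratio | Integrality gap |
|---|---|---|---|
| $R$ | $O(R)$ [1] | $O(\log\log R)$ | $\Omega(\log\log R)$ |
| $k$ | $O(k\log n)$ [2, 3] | $O(\log k)$ | $\Omega(\log k)$ |
| $n$ | $O(\log n\log\log n)$ [3] | $O(\log\log n)$ | $\Omega(\log\log n)$ |

Theorem 11 shows that, under the Small Set Expansion Hypothesis (SSEH), the dependence on $k$ is optimal up to a factor $O(\log\log k)$ among all polynomial-time algorithms. Both lower bounds hold for metric inputs. All our results concern the non-contractive additive model; we do not improve the multiplicative guarantees of [1].

The algorithm first fits an ultrametric with no lower bounds imposed, using a known constant-factor approximation. We prove that repairing this ultrametric is, up to constant factors, a covering problem. The sets to be bought are *segments*, each of which detaches one subtree for an interval of layers. We then sort the segments into groups that can each be rounded with constant loss, so that every requirement involves only $O(1+\log\kappa)$ groups. The equivalence with covering also yields the lower bounds, which come from a single construction.

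### 1.3. Related work

Ma, Wang and Zhang [4] gave an $O(n)$-approximation for our problem. The bounds in the table improved on this. Pivoting algorithms for hierarchical clustering [3, 5] have ratios linear in the number of layers.

Without the requirement $u\ge d$, Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [6] obtained a constant ratio, which An, Kao, Lee and Lee [7] reduced to $25.7846$. We use this as a subroutine. Our representation of a cluster by a majority core is also in the spirit of these two papers.

The case $k=1$ is Cluster Deletion. Veldt, Gleich and Wirth [8] improved the 4-approximation of [1] to a 2-approximation. Recent papers [9, 10, 11] show that 2 is optimal under the Unique Games Conjecture.

Priority covering on trees was studied by Chakrabarty, Grant and Könemann [12]. Lemma 4 is an elementary special case, which we prove for completeness. Bansal and Pruhs [13] obtained doubly logarithmic ratios in scheduling by a reduction to geometric covering. The deadline argument in Lemma 2 is a form of Riesz's rising sun lemma.

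Our lower-bound construction is in the tradition of the recursive constructions for priority Steiner tree [14] and for $\varepsilon$-nets [15]. The hardness reduction starts from a result of Manurangsi [16] on bicliques.

## 2. LP formulation and segment covers

In this section, $0\le\delta_0<\dots<\delta_k$ may be any sequence that contains the off-diagonal values of $d$. A distance function is *$\delta$-valued* if its off-diagonal values belong to this sequence. Rounding an ultrametric $u\ge d$ down to the sequence preserves both the ultrametric inequality and $u\ge d$. Hence some optimal solution is $\delta$-valued.

A $\delta$-valued ultrametric $u$ defines one partition for each *layer* $t=1,\dots,k$, in which $i$ and $j$ are together if $u_{ij}<\delta_t$. At layer 0 we use the partition into singletons. Each partition refines the next, and every such chain of partitions arises in this way. For $\delta$-valued $a$ and $b$,
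$$\|a-b\|=\sum_{t=1}^k w_t\cdot\#\{ij:\text{ exactly one of }a_{ij},b_{ij}\text{ is below }\delta_t\}.\tag{1}$$

The standard relaxation [1, 3] is
$$\begin{aligned}\min\ &\sum_t w_t\sum_{ij:\,d_{ij}<\delta_t}x^t_{ij}\\ \text{s.t. }\ &x^t_{ij}\le x^t_{il}+x^t_{lj},\qquad x^{t+1}_{ij}\le x^t_{ij},\qquad 0\le x^t_{ij}\le1,\\ &x^t_{ij}=1\quad\text{if }d_{ij}\ge\delta_t.\end{aligned}\tag{2}$$
We return to it in Section 4.4. Our algorithm rounds a different relaxation.

Fix a $\delta$-valued ultrametric $h$, called the *skeleton*, which need not dominate $d$. Let $H_0,\dots,H_k$ be its partitions, and let $C_t(v)$ be the cluster of $H_t$ containing $v$. We use the following terms.

- A *cell* is a pair $(v,t)$ with $v\in V$ and $1\le t\le k$. Its *area* is $a(v,t)=w_t|C_t(v)|$.
- A *segment* is a triple $(D,s,t)$ with $1\le s\le t\le k$ and $D\in H_{s-1}$. It contains the cells $D\times\{s,\dots,t\}$, and its *cost* is their total area.
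- A *conflict* is a triple $(i,j,t)$ with $C_t(i)=C_t(j)$ and $d_{ij}\ge\delta_t$.
- A *cover* is a family of segments that contains $(i,t)$ or $(j,t)$ for every conflict $(i,j,t)$. Its cost is the sum of the costs of its segments.

**Lemma 1.** *From a cover of cost $c$, one can compute in polynomial time an ultrametric $u\ge d$ with $\|u-h\|\le c$.*

*Proof.* Call a cell *free* if no segment of the cover contains it. Say that $i$ and $j$ are *linked* at layer $t$ if $C_t(i)=C_t(j)$ and both $(i,t)$ and $(j,t)$ are free. For $i\ne j$, set $u_{ij}=\delta_{t-1}$, where $t$ is the first layer at which they are linked. If there is no such layer, set $u_{ij}=\delta_k$.

Suppose that $i,j$ are linked at $s$, and $j,l$ are linked at $t\ge s$. We claim that $(i,t)$ is free. A segment containing it cannot start at a layer $\le s$, because it would contain $(i,s)$. If it starts later, its point set contains $C_s(i)$, so the segment contains $(j,t)$, which is also impossible. Thus $i,l$ are linked at $t$, and $u$ is an ultrametric.

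A pair linked at $t$ is not in conflict there, so $d_{ij}\le\delta_{t-1}$. Also $h_{ij}\le\delta_{t-1}$. Therefore $u\ge d$ and $u\ge h$.

If $h_{ij}<\delta_t\le u_{ij}$, then $i$ and $j$ share a cluster of $H_t$ and one of their cells at layer $t$ is not free. A cell $(v,t)$ accounts for at most $|C_t(v)|$ such pairs. By (1), $\|u-h\|$ is at most the area of the non-free cells, which is at most $c$. □

For the converse, we must avoid paying many times for overlapping segments.

**Lemma 2 (Overlap removal).** *Let $U$ be the set of cells contained in some family of segments. Then there is a family of segments that contains every cell of $U$ and costs at most 18 times the area of $U$.*

*Proof.* Call the given segments *requests*. Among requests with the same $D$ and $s$, keep only the longest.

Fix a point $v$. Put $y_s=\sum_{\ell\ge s}a(v,\ell)$, with $y_{k+1}=0$, and identify the cell $(v,\ell)$ with the interval $(y_{\ell+1},y_\ell]$. The requests involving $v$ become intervals $(p_i,q_i]$, which we order so that $q_1<q_2<\cdots$. Let $L_i=q_i-p_i$, and let $f_i$ be the length of the part of request $i$ that lies in no earlier request. Define deadlines
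$$e_0=0,\qquad e_i=\max\{e_{i-1},q_i\}+2f_i.$$
Request $i$ starts a new *phase* if $q_i>e_{i-1}$.

We answer each request by buying one interval, while maintaining a number $b$.

- If request $i$ starts a phase, or if $p_i<b$, we *restart*: set $b=q_i-2L_i$ and buy $(b,q_i]$.
- Otherwise we *extend*: buy $(q_{i-1},q_i]$.

After this step, the latest restart and the subsequent extensions partition $(b,q_i]$, which contains request $i$. The $q_j$ are cell boundaries, so every requested cell lies inside a single bought interval.

Consider one phase. Let $o$ be the right end of its first request, and let $F$ be the sum of its values $f_i$. Its last deadline is $o+2F$, so each of its requests has $q_i\le o+2F$.

We claim that each also has $p_i\ge o-2F$. Suppose $p_i<o$, and let $F'$ be the sum of $f_j$ over the requests $j$ of earlier phases with $q_j>p_i$. Requests of earlier phases occupy length at most $F'$ in $(p_i,o]$. The deadline recurrence gives $o>p_i+2F'$. So at least half of $(p_i,o]$ is first requested in the present phase, which proves the claim.

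Thus $L_i\le4F$ throughout the phase. If $j<i$ are consecutive restarts in the phase, then $L_i>q_i-(q_j-2L_j)\ge2L_j$. The restarts therefore have total length at most $16F$, and the extensions have total length at most $2F$. Summing over phases, the bought length is at most 18 times the area of the cells of $v$ in $U$.

Finally, the answer to a request $(D,s,t)$ depends only on the areas at layers $\ge s$ and on the requests that start at layers $\ge s$. These data are the same for all $v\in D$. Trimming the bought interval to the cells that lie wholly inside it therefore gives one segment $(D,s,t')$, common to all points of $D$. Summing the bound over $v$ completes the proof. □

**Lemma 3.** *For every $\delta$-valued ultrametric $u\ge d$, there is a cover of cost at most $144\|u-h\|$.*

*Proof.* Let $P_0,\dots,P_k$ be the partitions of $u$. The *core* of $C\in H_t$ is its intersection with the part of $P_t$ that contains more than half of $C$. If no such part exists, the core is empty. Call $(v,t)$ *stray* if $v$ is outside the core of $C_t(v)$.

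Every conflict involves a stray cell, because $u\ge d$. If $(v,t)$ is stray, then $P_t$ separates $v$ from at least half of $C_t(v)$. Each separated pair is counted at most twice in this way, so by (1) the stray cells have total area at most $4\|u-h\|$.

Let $\mathcal F$ consist of the segments $(D,s,t)$ for which the core $K$ of $D\in H_{s-1}$ is nonempty and all cells in $K\times\{s,\dots,t\}$ are stray.

Every stray cell $(v,t)$ lies in a segment of $\mathcal F$. Indeed, let $s-1$ be the last layer before $t$ at which $v$ belongs to its core; layer 0 always qualifies. All points of that core stay with $v$, in both $u$ and $h$, at all later layers. Hence $(C_{s-1}(v),s,t)\in\mathcal F$.

Now fix a layer. The point sets of the segments of $\mathcal F$ that include this layer form a laminar family. In each of them, the cells at this layer have equal area, and more than half are stray. By considering the maximal sets, we see that the union of $\mathcal F$ has at most twice the stray area, hence area at most $8\|u-h\|$. Apply Lemma 2. □

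## 3. $O(1+\log\kappa)$-approximation for additive distortion

We now take $\delta_0,\dots,\delta_k$ to be exactly the off-diagonal values of $d$.

In *hierarchical correlation clustering*, each layer has a graph and a non-negative weight. The goal is a chain of partitions, each refining the next, that minimizes the weighted number of disagreements. A disagreement is an edge between parts or a non-edge within a part. This problem has a deterministic polynomial-time $\gamma$-approximation for an absolute constant $\gamma$ [6], and one can take $\gamma=25.7846$ [7, Theorem 1].

Apply this algorithm with graphs $\{ij:d_{ij}<\delta_t\}$ and weights $w_t$. By (1), we obtain a $\delta$-valued skeleton $h$ with
$$\|h-d\|\le\gamma\,\mathrm{OPT}.\tag{3}$$

For a vector $z\ge0$ indexed by segments, let $z(v,t)$ be the sum of $z_\sigma$ over the segments $\sigma$ containing $(v,t)$. We solve the polynomial-size linear program
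$$\min\Big\{\sum_\sigma \operatorname{cost}(\sigma)\,z_\sigma:\ z\ge0,\ \ z(i,t)+z(j,t)\ge1\text{ for all conflicts }(i,j,t)\Big\}.\tag{4}$$
Let $z$ be an optimal solution and $Z$ its value. Call $(v,t)$ a *demand* if $z(v,t)\ge1/2$. Any family of segments containing all demands is a cover.

### 3.1. Rounding with priorities

**Lemma 4.** *Suppose that items are attached to the nodes of a rooted forest. Each item $\sigma$ has a priority, a cost $c_\sigma\ge0$ and a rational value $y_\sigma\ge0$. In polynomial time one can select items of total cost at most $\sum c_\sigma y_\sigma$ with the following property. For every root-to-leaf path and every $\theta$, if the items on the path with priority at least $\theta$ have total value at least 1, then one of them is selected.*

*Proof.* We may cap the values at 1 and subdivide nodes so that each carries at most one item. Working from the roots downwards, give each item $\sigma$ a set $X_\sigma\subseteq[0,1)$ of measure $y_\sigma$, as follows.

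For $\xi\in[0,1)$, let $\varphi(\xi)$ be the largest priority of an item above $\sigma$ whose set contains $\xi$, or $-\infty$ if there is none. Fill $X_\sigma$ in increasing order of $\varphi$, breaking ties from left to right and using half-open intervals.

Fix $\theta$. An item of priority at least $\theta$ uses the points with $\varphi<\theta$ first. By induction along a path, the sets of its items of priority at least $\theta$ have a union whose measure is the minimum of 1 and their total value. If that value is at least 1, the union is $[0,1)$.

Consequently, for every $\xi$, the selection $\{\sigma:\xi\in X_\sigma\}$ has the required property. Its average cost is $\sum c_\sigma y_\sigma$. Each item creates at most one new breakpoint in $[0,1)$, so we can examine all distinct selections and take the cheapest. □

### 3.2. Grouping the segments

Give every cell an integer *rank*, according to which term attains the minimum in the definition of $\kappa$:
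$$\operatorname{rk}(v,t)=\begin{cases}\lfloor\log(\delta_t|C_t(v)|)\rfloor&\text{if }\kappa=1+\log R,\\ t&\text{if }\kappa=k,\\ \lfloor\log|C_t(v)|\rfloor&\text{if }\kappa=\log n.\end{cases}$$
In case of a tie, fix one of the applicable rules. The rank is nondecreasing in $t$ and is constant on each cluster of $H_t$.

For $s\ge2$, the *span* of $(D,s,t)$ is $\operatorname{rk}(v,t)-\operatorname{rk}(v,s-1)$, where $v\in D$. Call a segment *initial* if $s=1$, *unit* if $s=t$, and *moderate* if $s\ge2$ and its span lies in $[1,\kappa]$.

**Lemma 5.** *The cells of any segment are contained in a family of initial, unit and moderate segments of at most twice its cost.*

*Proof.* We need only consider a segment $(D,s,t)$ with $s\ge2$ whose span is 0 or exceeds $\kappa$.

Span 0 can occur only with the first or third rule, and in both cases it implies $|C_t(v)|<2|D|$ for $v\in D$. Use the unit segments $(C_{\ell-1}(v),\ell,\ell)$ for $s\le\ell\le t$.

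A span above $\kappa$ can occur only with the first rule. In that case, every $v\in D$ satisfies
$$\sum_{\ell<s}a(v,\ell)\le\delta_{s-1}|D|<2^{\operatorname{rk}(v,s-1)+1}\le\frac{2^{\operatorname{rk}(v,t)}}{R}\le\frac{\delta_t|C_t(v)|}{R}\le a(v,t).$$
So the initial segments $(\{v\},1,t)$, for $v\in D$, cost at most twice as much as $(D,s,t)$. □

**Proposition 6.** *Let $G=6+4\log\kappa$. A cover of cost at most $8GZ$ can be found in polynomial time.*

*Proof.* Apply the replacements of Lemma 5 to the vector $2z$. This gives a vector $y$ of cost at most $4Z$, supported on initial, unit and moderate segments, with $y(v,t)\ge1$ for every demand.

The initial segments form one group, and the remaining unit segments form another. Consider any other segment $(D,s,t)$ in the support. For $v\in D$, write
$$\alpha=\operatorname{rk}(v,s-1),\qquad\beta=\operatorname{rk}(v,t),\qquad b=\lfloor\log(\beta-\alpha)\rfloor.$$
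Choose a multiple $m$ of $2^b$ with $\alpha<m\le\beta$, and put the segment in group $(b,m)$.

The rank of every cell of this segment differs from $m$ by less than $2^{b+1}$. For a given cell and a given $b$, at most four values of $m$ are therefore possible. Since $0\le b\le\log\kappa$, the segments containing any one cell belong to at most $G'=6+4\lfloor\log\kappa\rfloor\le G$ groups. Thus each demand receives value at least 1 from the vector $G'y$ restricted to some single group.

We round $G'y$ separately on each group. Regard the skeleton as a forest with one node for each layer and each of its clusters. Attach the segment $(D,s,t)$ to the node $D$ of layer $s-1$. The segments on the path from $v$ to its root are then exactly those with $v\in D$.

- **Unit group.** Each cell lies in only one unit segment, so we select the segments of value at least 1.
- **Initial group.** A segment on the path of $v$ contains $(v,\ell)$ exactly when $t\ge\ell$. We apply Lemma 4 with priority $t$.
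- **Group $(b,m)$.** Suppose the group has a segment on the path of $v$, and let $p$ be the first layer with $\operatorname{rk}(v,p)\ge m$. Every segment of the group on this path has $s\le p\le t$. For $\ell\ge p$, it contains $(v,\ell)$ exactly when $t\ge\ell$. For $\ell<p$, it contains $(v,\ell)$ exactly when $s\le\ell$. We apply Lemma 4 twice, with priorities $t$ and $-s$, and take the union.

Every demand is contained in a selected segment. The total cost is at most $2G'$ times the cost of $y$, hence at most $8GZ$. □

Putting the pieces together gives our main result.

**Theorem 7.** *For net additive distortion in the non-contractive model, there is a deterministic polynomial-time algorithm with approximation ratio*
$$O\big(1+\log\min\{1+\log R,\ k,\ \log n\}\big),\qquad R=1+(\rho-1)^{-1}.$$

*Proof.* Compute the skeleton, solve (4), and apply Proposition 6 and Lemma 1 to obtain an ultrametric $u\ge d$. Let $u^*$ be a $\delta$-valued optimum. By Lemma 3 and (3),
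$$Z\le144\|u^*-h\|\le144(1+\gamma)\,\mathrm{OPT}.$$
Therefore
$$\|u-d\|\le8GZ+\gamma\,\mathrm{OPT}=O(G)\cdot\mathrm{OPT}.\qquad\square$$

## 4. Lower bounds

### 4.1. The construction

Let $r\ge16$ be a multiple of 4, and put $g=r/4$. Let $\Gamma$ be a bipartite graph with sides $A$ and $B$, each of size $N$. We build an instance from $r$ and $\Gamma$.

Number the $m=2^{r+1}-1$ nodes of a complete binary tree of depth $r$ in preorder, starting from 1. Its leaves are called *tests*. An internal node $f$ is *open at* $e$ if $e$ is in the left subtree of $f$. Equivalently, $f<e<f'$, where $f'$ is the right child of $f$. Put
$$k=3m,\qquad n_0=(2N)^{2^r-1},\qquad Q=r2^rn_0N^g,\qquad\Lambda=2kQ.$$

**Points.** We define an *$e$-block*, with exactly $\Lambda^e$ points, for $e=0,\dots,m$. A 0-block is a single point, called a *probe*.

- If $e$ is internal, an $e$-block contains $2N$ disjoint $(e-1)$-blocks. Each has a different label from $A\times\{\text{firm},\text{loose}\}$. We call them *firm* and *loose $e$-parts*.
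- If $e$ is a test, an $e$-block contains one $(e-1)$-block, which is firm. For every $b\in B^g$, it also contains $\Lambda^{e-1}$ new points, called *witnesses of type $b$*.

In both cases, new padding points bring the size to $\Lambda^e$. The *trunk* of the block consists of its firm parts and its new padding, and it has at least $\Lambda^e/2$ points.

The set $V$ is one $m$-block. Let $n_e$ be the number of $e$-blocks in it. The number of probes is $n_0$.

**Skeleton.** Each node $e$ has three layers. Nothing merges at layer $3e-2$. At layer $3e-1$, the trunk of each $e$-block becomes a cluster. At layer $3e$, each $e$-block becomes a cluster. Points not yet involved in a merger remain singletons.

**Weights.** Define
$$c_e=\begin{cases}1/(r2^jn_eN)&\text{if $e$ is internal and has depth }j,\\ 1/(2^rn_eN^g)&\text{if $e$ is a test.}\end{cases}$$
Then $1/Q\le c_e\le1$. Put
$$\lambda_{3e-2}=\begin{cases}\Lambda^{1-f}&\text{if $e$ is the right child of }f,\\ \Lambda^{1-e}&\text{otherwise,}\end{cases}\qquad\lambda_{3e-1}=\Lambda^{1-e},\qquad\lambda_{3e}=c_e\Lambda^{1-e}.$$
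Let $w_t$ be $\lambda_t$ divided by the largest cluster size at layer $t$. A cell at layer $t$ then has area at most $\lambda_t$, with equality in the largest clusters. Set $\delta_0=k$ and $\delta_t=\delta_{t-1}+w_t$. This determines the skeleton $h$.

**Distances.** The *trace* of a probe $v$ at a test $e$ lists the $A$-labels of the loose $f$-parts containing $v$, over the nodes $f$ open at $e$, in increasing order of $f$.

Let $z$ be a witness of type $b$ that was added in forming the $e$-block containing $v$. Suppose that the trace has at least $g$ entries, and that its first $g$ entries satisfy $a_ib_i\in\Gamma$ for all $i$. We then set $d_{vz}=\delta_{3e}$, one step above $h_{vz}=\delta_{3e-1}$. For all other pairs, $d=h$.

The conflicts are exactly these triples $(v,z,3e)$. All off-diagonal distances lie in $[k,2k]$, so $d$ is a metric. Moreover,
$$\|d-h\|\le\sum_{e\text{ test}}n_0N^g\Lambda^{e-1}w_{3e}=\sum_{e\text{ test}}n_0N^gc_e\Lambda^{-e}\le\frac{n_0}{\Lambda}\le2^{-r}.\tag{5}$$

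**Two families of segments.** For a loose $f$-part $D$, let $\sigma_D=(D,3f,3(f'-1))$. It includes layer $3e$ for every $e$ at which $f$ is open. Its first layer costs $c_f$.

Each later layer of $\sigma_D$ belongs to a node $e$ in the left subtree of $f$. Such a node exceeds $f$, and so does its parent if $e$ is a right child. Hence $\lambda_t\le\Lambda^{-f}$ at these layers, and
$$\operatorname{cost}(\sigma_D)\le c_f+k/\Lambda\le2c_f.$$
For a witness $z$ added at test $e$, let $\sigma_z=(\{z\},3e,3e)$. The definition of $c_e$ gives
$$\sum_D\operatorname{cost}(\sigma_D)\le2,\qquad\sum_z\operatorname{cost}(\sigma_z)=1.\tag{6}$$
By symmetry, the first sum is spread evenly over the labels in $A$, and the second over the types in $B^g$.

### 4.2. Bounding the optimum from below

The *density* of a subset is its size divided by that of the ground set. Call $\Gamma$ *$\varepsilon$-dispersing* if every subset of $A$ of density at least $\varepsilon$ has a neighborhood of density at least $1-\varepsilon$. Let $\Gamma^i$ be the graph on $A^i$ and $B^i$ in which two tuples are adjacent when they are adjacent in every coordinate.

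**Lemma 8.** *If $\Gamma$ is $\varepsilon$-dispersing, then $\Gamma^i$ is $i\varepsilon$-dispersing.*

*Proof.* We use induction on $i$. Let $i\ge2$, and let $Y\subseteq A^i$ have density at least $i\varepsilon$. The first coordinates whose fibers in $Y$ have density at least $(i-1)\varepsilon$ form a set of density at least $\varepsilon$. Apply the hypothesis to this set, and the induction hypothesis to its fibers. The neighborhood of $Y$ then has density at least $(1-\varepsilon)(1-(i-1)\varepsilon)\ge1-i\varepsilon$. □

Given a cover, call a loose $f$-part $D$ *cut* if some segment of the cover has point set $D$ and includes layer $3f$. Such a segment costs at least $c_f$.

**Lemma 9.** *Suppose that a cover of cost less than 1 contains the cell $(v,3e)$, where $v$ is a probe and $e$ is a test. Then $v$ lies in a cut loose $f$-part for some $f$ open at $e$.*

*Proof.* Let $(D,s,t)$ be a segment of the cover containing the cell. Write $s\in\{3f-2,3f-1,3f\}$, where $f\le e$. Then $D$ is either an $(f-1)$-block or, when $s=3f$, possibly the trunk of an $f$-block.

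If $s=3f-2$, the first layer of the segment costs $\Lambda^{f-1}\lambda_{3f-2}\ge1$. If $s=3f-1$ and $D$ is firm, that layer costs 1. If $s=3f$ and $D$ is a trunk, it costs at least $\Lambda c_f/2\ge1$.

The remaining possibility is that $D$ is a loose $f$-part. It is then cut, and $f<e$. If $e\ge f'$, the segment includes layer $3f'-2$, which costs $\Lambda^{f-1}\Lambda^{1-f}=1$. Hence $f<e<f'$. □

**Proposition 10.** *If $\Gamma$ is $(2^{-r-3}/g)$-dispersing, then $\mathrm{OPT}\ge1/2500$.*

*Proof.* We show that every cover costs at least $1/16$. Lemma 3 and (5) then give $\mathrm{OPT}\ge1/2304-2^{-r}\ge1/2500$.

Suppose that some cover costs less than $1/16$, and choose a probe $v$ uniformly at random. For each internal node $f$, let $\omega_f$ be the label of the $f$-part containing $v$. These labels are independent and uniform. The $f$-block containing $v$ is determined by the labels with indices greater than $f$.

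Let $D_f$ be the loose part of that $f$-block with the same $A$-label as $\omega_f$. Define the *direction* at $f$ to be left in exactly two cases:

- $\omega_f$ is loose and $D_f$ is not cut;
- $\omega_f$ is firm and $D_f$ is cut.

Reveal the labels in decreasing order of index. The direction at $f$ is determined once $\omega_f$ is revealed. Conditionally on the labels revealed before it, it is a fair bit: for each $a\in A$, exactly one of the two labels involving $a$ points left. It follows that, given all labels with indices at least $f$, the directions at nodes smaller than $f$ are independent fair bits.

Follow the directions from the root of the binary tree to a test $e(v)$. The nodes open at $e(v)$ are those at which the walk turns left. At any such node where $v$ is in a loose part, that part is not cut. By Lemma 9, the cell $(v,3e(v))$ is not covered.

The walk visits a node $f$ of depth $j$ with probability $2^{-j}$. This event is independent of $D_f$, because the ancestors of $f$ are smaller than $f$. Also, $D_f$ is uniform among the $n_fN$ loose $f$-parts. So the expected number of visited nodes $f$ with $D_f$ cut is
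$$\sum_f rc_f\cdot\#\{\text{cut loose $f$-parts}\}<r/16.$$
With probability at least $3/4$, there are at most $r/4$ such nodes. With probability at least $1/2$, the walk turns left at least $r/2$ times. A left turn at which $D_f$ is not cut contributes an entry to the trace. Hence, with probability at least $1/4$, the trace of $v$ at $e(v)$ has at least $g$ entries. Call such a probe *good*.

For a test $e$ and an $e$-block $X$, let $\phi(e,X)$ be the fraction of the probes in $X$ that are good and have $e(v)=e$. Conditionally on $v\in X$, the walk reaches $e$ with probability $2^{-r}$. Thus $2^r\phi(e,X)\le1$.

Choose $e$ uniformly among the tests, and then $X$ uniformly among the $e$-blocks. The mean of $2^r\phi(e,X)$ is the probability that a probe is good, which is at least $1/4$. So $\phi(e,X)\ge2^{-r-3}$ with probability at least $1/8$.

Fix a pair $(e,X)$ with this property. Classify the probes in $X$ by their firm/loose pattern at the internal nodes smaller than $e$. In some class, at least a $2^{-r-3}$ fraction of the probes are good and have $e(v)=e$. All probes in this class have traces of length at least $g$ at $e$, and their first $g$ entries are uniformly distributed in $A^g$.

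Consequently, the probes in $X$ with uncovered cells at layer $3e$ supply a set of trace prefixes of density at least $2^{-r-3}$ in $A^g$. By Lemma 8, at least half of the types in $B^g$ are adjacent to this set. Every witness of such a type added in forming $X$ is in conflict with one of these probes, so its cell at layer $3e$ is covered.

The witness cells belonging to $(e,X)$ have total area $2^{-r}/n_e$, which is the probability of choosing that pair. The covered area is therefore at least $\frac18\cdot\frac12=\frac1{16}$, a contradiction. □

### 4.3. Inapproximability

SSEH [17] asserts the following. For every $\eta>0$ there is $\beta>0$ such that it is NP-hard to distinguish two kinds of regular weighted graphs: those in which some set with a $\beta$ fraction of the vertices has edge expansion at most $\eta$, and those in which all such sets have expansion at least $1-\eta$.

We use this consequence, due to Manurangsi [16, Lemma 9]. Assuming SSEH, for every $\eta>0$ it is NP-hard to distinguish the following cases for a bipartite graph with $N_0$ vertices on each side:

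- (Yes) It has a complete bipartite subgraph with $(1/2-\eta)N_0$ vertices on each side.
- (No) It has no complete bipartite subgraph with $\eta N_0$ vertices on each side.

**Theorem 11.** *Assume SSEH. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate* Closest-Ultrametric$^+_{\geqslant}$ *within $c\log k/\log\log k$ on metric inputs with at most $k+1$ distinct distances.*

*Proof.* Fix a positive integer $p$, and put
$$q=2^p,\qquad g=2pq,\qquad r=4g,\qquad\eta=\frac{2^{-r-3}}{gp}.$$
Let $\Gamma_0$ be the bipartite complement of an instance of Manurangsi's problem. Apply our construction to $\Gamma=\Gamma_0^p$. Since $p$ is fixed, this takes polynomial time.

In the No case, $\Gamma_0$ is $\eta$-dispersing. Lemma 8 and Proposition 10 give $\mathrm{OPT}\ge1/2500$.

In the Yes case, the second side of $\Gamma_0$ has a subset of density at least $1/2-\eta$ whose neighborhood has density at most $1/2+\eta$. Take $p$th powers and use $\eta\le1/(4p)$. This gives a set $T\subseteq B$ of density at least $1/(2q)$ whose neighborhood $S\subseteq A$ has density at most $2/q$.

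Select $\sigma_D$ for every loose part with $A$-label in $S$. Select $\sigma_z$ for every witness whose type has no coordinate in $T$. To see that this is a cover, consider a conflict $(v,z,3e)$ in which $\sigma_z$ is not selected. Some coordinate $b_i$ of its type lies in $T$. The corresponding trace entry $a_i$ then lies in $S$, so a selected segment contains $(v,3e)$.

By (6), the cover costs at most
$$\frac4q+\Big(1-\frac1{2q}\Big)^{g}\le\frac4q+\exp(-p)\le\frac5q.$$
Lemma 1 and (5) give $\mathrm{OPT}\le6/q$.

The two cases differ by a factor of at least $q/15000$, and the instance has fewer than $2^{r+3}$ distinct distances. Given the bound $k$ in the statement, choose the largest $p$ with $8p2^p+3\le\log k$. Then $q=\Omega(\log k/\log\log k)$. □

### 4.4. Integrality gap lower bound

The same construction gives an unconditional lower bound for the relaxation (2).

**Theorem 12.** *For every multiple $r\ge16$ of 4, there is a metric input with $k$, $\log n$ and $\log R$ all at most $2^{O(r)}$, on which (2) has integrality gap $\Omega(r)$. Thus the worst-case gap is $\Omega(\log\log R)$, $\Omega(\log k)$ and $\Omega(\log\log n)$.*

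*Proof.* Let $\Gamma$ be a single edge. It satisfies the hypothesis of Proposition 10, so $\mathrm{OPT}\ge1/2500$.

Here $\Lambda=2^{O(m)}$ and $n=\Lambda^m$. Every $w_t$ is at least $\Lambda^{-2m}$, so $R\le2k\Lambda^{2m}$. This proves the bounds on the parameters.

Set $x^t_{ij}=1$ if $C_t(i)\ne C_t(j)$. Otherwise set
$$x^t_{ij}=\min\Big\{1,\ \frac1g\,\#\{D:\ \sigma_D\text{ includes layer }t\text{ and }|D\cap\{i,j\}|=1\}\Big\},$$
where $D$ ranges over the loose parts. We check feasibility.

- Within a cluster, $x^t$ is a truncated sum of cut metrics, and between clusters it equals 1. So the triangle inequalities hold.
- If $i,j$ share a cluster at layer $t$ and $D$ contains exactly one of them, then $\sigma_D$ starts no later than $t$. It therefore includes $t$ whenever it includes $t+1$, which gives $x^{t+1}_{ij}\le x^t_{ij}$.
- If $d_{ij}\ge\delta_t$, then either $i,j$ are in different clusters or $(i,j,t)$ is a conflict. In a conflict, the trace supplies $g$ parts counted in the formula. In both cases $x^t_{ij}=1$.

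Since $d\ge h$, the objective counts only pairs within a cluster. At any one layer, a part $D$ contained in a cluster $C$ separates at most $|D||C|$ pairs of $C$. By (6), the objective is at most $2/g=8/r$.

It remains to discard the thresholds that $d$ does not attain. For two consecutive attained values $\delta_s<\delta_t$, the layers $s+1,\dots,t$ have the same set of pairs in the objective. Use $x^t$ for the merged layer. By monotonicity, this does not increase the cost. The gap is therefore at least $r/20000$. □

## 5. Open problems

Under SSEH, the best ratio for $k+1$ distinct distances lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. Which end is correct? By Theorem 12, an algorithm reaching the lower end would have to use a stronger bound on the optimum than (2).

Our hardness reduction keeps $k$ fixed but lets $R$ grow with the input. It would be interesting to match the ratios $O(\log\log R)$ and $O(\log\log n)$ by hardness results as well as integrality gaps. Finally, can an ultrametric be replaced by an arbitrary tree metric while retaining the dependence on $R$?
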